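# TRACE: TRacking Approximate speCtra and summariEs of Evolving Influence Graphs

Claude

*Autonomous unpublished manuscript*

***Abstract*—The eigenvalues of an influence graph limit the flows that a summarization can display, and its eigenvector centrality suggests how to build one. Influence graphs keep changing, however, and recomputing these quantities means reading the graph again. This paper shows that the *whole spectrum* can be tracked approximately under arbitrary link insertions and deletions. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of the symmetrized adjacency matrix, with polynomially bounded weights. For fixed $\epsilon$ and $\gamma=1/\mathrm{polylog}\,n$, a randomized algorithm maintains, for every $j$, an estimate between $\lambda_{\lfloor(1+\gamma)j\rfloor}-\epsilon\lambda_1$ and $\lambda_j+\epsilon\lambda_1$, and likewise from the bottom of the spectrum. The amortized update time is $(\log n)^{O(\log\log n)}$, and it is polylogarithmic for the normalized Laplacian. No eigengap is assumed, and updates may depend on earlier answers. For any $k\ge C\epsilon^{-2}\log n$, the same machinery maintains an implicit $k$-cluster summarization whose expected total flow rate is at least $0.97-\epsilon$ times the optimum, in amortized time $k^{O(\log\log n)}$.**

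## I. Introduction

A citation graph is never finished. New papers arrive every day, and old records are corrected or withdrawn. The graph of reposts around a message changes by the second. A service that explains such graphs to its users has to keep its explanations current, and it cannot afford to reread a million nodes whenever one link changes.

Influence Graph Summarization (IGS) [1][2] explains a graph by $k$ clusters, chosen to maximize the flow rates among and within them. Shi et al. [1] discovered that this objective is a quadratic form in a vector of cluster sizes, and this ties it to the spectrum. The total flow is at most $k\lambda_1$. The guarantee of their centrality-based algorithm depends on $\lambda_n/\lambda_1$. The eigenvalues in between matter as well: the symmetrized flow matrix of a summarization is a compression of the adjacency matrix, so the flow within clusters is at most $\lambda_1+\dots+\lambda_k$. In [1] the number of clusters may change, but the graph is fixed.

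This paper lets the graph change. It has three contributions.

First (*spectrum*), we track all eigenvalues at once, with error $\epsilon\lambda_1$ in value and relative error $\gamma$ in index (Section IV). The index is exact for the top and bottom $j<1/\gamma$ eigenvalues. For fixed $\epsilon$, polylogarithmic $1/\gamma$ and polynomially bounded weights, an update costs $(\log n)^{O(\log\log n)}$ amortized time. We know of no earlier algorithm with this guarantee and $o(n)$ update time.

Second (*generality*), the core algorithm does not need nonnegative entries. It applies to any symmetric matrix that is dominated by a given random walk in the sense of Definition 1, and one update may replace an entire row and column. In particular, it tracks the normalized Laplacian spectrum to a fixed additive error, with the same index slack, in polylogarithmic time.

Third (*summarization*), for $k\ge C\epsilon^{-2}\log n$ we maintain a summarization with expected flow at least $0.97-\epsilon$ times the true IGS optimum (Section V). It is accessed by asking for the cluster of a node.

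## II. Related Work

IGS was formulated in [2] and linked to eigenvector centrality in [1]. The Eiffel system [3] displays how an influence graph develops over time. None of these works bounds the cost of following arbitrary link updates. In graph mining, leading eigenpairs are usually followed by perturbation formulas [4] or subspace projection [5]. These methods update explicit vectors of length $n$.

Among algorithms with worst-case accuracy, algebraic methods maintain all eigenvalues in at least quadratic time per update [6], and approximate the largest one in $O(n^{1.407})$ time [7]. The closest work is that of Adil and Saranurak [8]. They maintain an approximate top eigenpair in polylogarithmic time per nonzero of the update, for a positive semidefinite matrix that only decreases, against an oblivious adversary. Dynamic sparsifiers [9] preserve the Laplacian spectrum but leave an $n$-node eigenproblem at each query. Dynamic spectral clustering [10] assumes a cluster structure. Linear sketches give all eigenvalues with error $\epsilon\|A\|_F$ [11], which can exceed $\epsilon\lambda_1$ by a factor $\sqrt n$. Sampled random walks give the normalized spectrum in Wasserstein distance [12], which can miss any $o(n)$ eigenvalues. Our guarantee resembles that of static spectral histograms [13], where counts have relative error.

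Several ingredients are borrowed. Summing estimated trace differences is the idea of dynamic trace estimation [14][15], although each probe there multiplies by the full matrix. Rebuilding at geometric time scales comes from [16] and from expander pruning [17], and reusing a large solution until it wears out comes from [18]. Random walks started at terminals are used for dynamic Schur complements in [19]. We also use the balance heuristic [20], random projections of matrix exponentials [21], and the packing method of Garg and Könemann [22]. Our guides are a form of the classical Schur test. The main new steps are Lemmas 4 and 5.

## III. Preliminaries

### A. Key Notations and Concepts

TABLE I. Notations.

| Symbol | Definition |
|---|---|
| $V$, $n$ | node set and its size |
| $A$ | symmetrized adjacency matrix ($A^*$ in [1]) |
| $\lambda_1\ge\dots\ge\lambda_n$ | eigenvalues, with $\lambda_j=-\infty$ for $j>n$ |
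| $N_B(\tau)$ | number of eigenvalues of $B$ greater than $\tau$ |
| $B\setminus W$ | $B$ with the rows and columns in $W$ set to zero |
| $B_{UU}$, $z_U$, $I_U$ | principal submatrix, restricted vector, coordinate projector |
| $\lVert B\rVert$, $\langle X,B\rangle$ | spectral norm, $\mathrm{tr}(XB)$ |

Let $\pi(v)$ be the cluster of node $v$. The total flow rate of a summarization, with all flows kept, is

$$\sum_{u,v}\frac{A_{uv}}{\sqrt{|\pi(u)|\,|\pi(v)|}}.\tag{1}$$

Its maximum over summarizations with at most $k$ clusters is $\mathrm{OPT}_k$. Splitting a cluster never decreases (1).

For symmetric $B$ and $\tau\ge0$, interlacing gives $N_{B\setminus W}(\tau)\le N_B(\tau)$. If $\|B\|\le1$, expanding the quadratic form gives

$$|z^T(B-B\setminus W)z|\le2\|z_W\|\,\|z\|.\tag{2}$$

We use *step polynomials* [23, Lemma 25, rescaled]. For $-2\le a<a+g\le2$ and $0<\xi<1/2$, one can compute a polynomial of degree $O(g^{-1}\log(1/\xi))$ that maps $[-2,2]$ into $[0,1]$, is at most $\xi$ on $[-2,a]$, and is at least $1-\xi$ on $[a+g,2]$.

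### B. Tracking Problem

PROBLEM 1: SPECTRUM TRACKING

**Given:** *accuracies $\epsilon\le1/20$ and $\gamma\le1/2$, and $T\le n^{O(1)}$ link insertions and deletions on an initially empty graph, with weights in $[1,n^{O(1)}]$;*

**Maintain:** *access to numbers $\tilde\lambda_1,\dots,\tilde\lambda_n$ such that, after every update,*

$$\lambda_{\lfloor(1+\gamma)j\rfloor}-\epsilon\lambda_1\le\tilde\lambda_j\le\lambda_j+\epsilon\lambda_1\quad\text{for all }j.\tag{3}$$

Amortized time $t$ means total time $(n+T)t$. Arithmetic has unit cost. All guarantees hold with probability $1-n^{-c}$ for any prescribed constant $c$, even when updates depend on earlier answers.

### C. Guides

*Definition 1 (Guide):* Let $K\ge1$. A nonnegative matrix $P$ with row sums at most 1 is a *$K$-guide* of $B$ if $|B_{uv}|\le K\sqrt{P_{uv}P_{vu}}$ for all $u,v$.

We view $P$ as a random walk that may die. Reading an entry of $B$ or $P$, and sampling a step, must take polylogarithmic time. A guide of $B$ also guides $B\setminus W$.

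In the *guided model*, $A$ is any real symmetric matrix. A *node update* names one node and changes its row and column arbitrarily. A query may follow any update at which $\|A\|\le1$ and a $K$-guide is supplied. Matrices and guides from earlier queries remain accessible. Influence graphs fit this model by the next lemma.

*Lemma 1 (Guide Maintenance):* Fix $\Lambda>0$. In Problem 1, an $O(\log n)$-guide of $A/\Lambda$ can be supplied on request in polylogarithmic amortized time, provided that $\|A\|\le\Lambda$ at every request.

*Proof:* See Appendix A.

### D. Main Challenges

There are three difficulties. First, eigenvectors cannot be stored explicitly. Take two stars with $d$ leaves each, and move a pendant link of weight $\sqrt d$ from one hub to the other. Every good approximation of the top eigenvector then changes in $\Omega(d)$ coordinates.

Second, our local computations cost time exponential in the inverse of their spectral resolution. We can afford resolution $\epsilon$, but errors of that size must not add up over $\log n$ time scales.

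Third, a sampled trace difference for $m$ updates naturally has error proportional to $m$. We may need to count a few eigenvalues after $\sqrt n$ updates.

## IV. Spectrum Tracking

We work in the guided model and fix a threshold $\theta\in[3\epsilon,1]$. Set

$$\ell=\frac{\log n}{\epsilon\gamma},\quad L=\lceil\log_2n\rceil+1,\quad\delta=\frac{\epsilon}{3L},\quad\eta=\frac{\delta^2}{100},\quad\xi=\ell^{-C_0},$$

where $C_0$ is a large constant. Let $p$ be the step polynomial of accuracy $\xi$ that rises between $\theta-\epsilon$ and $\theta$. Its degree is $r=O(\epsilon^{-1}\log\ell)$.

The symbol $Q$ denotes a quantity of the form $(2K)^{O(r)}$, so it absorbs powers of $\ell$. We may assume $Q\le n^{O(1)}$, since otherwise recomputation meets our bounds. Union bounds over all random steps are then valid.

### A. Local Analysis

*Lemma 2 (Local Sampling):* Let $P$ be a $K$-guide of both a symmetric matrix $B$ and a matrix $H$.

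(a) Let $M$ be $q(B)$ or $q(B)H$, where $q$ is a polynomial of degree $O(r)$ with $|q|\le1$ on $[-1,1]$. For $0<\alpha<1$ there is a random matrix $\tilde M$ with $\|\tilde M-M\|\le\alpha$, symmetric in the first case. For any $U$, the nonzeros of $\tilde M_{UU}$ can be listed in time $|U|Q/\alpha^2$. For $y$ supported on $U$, after preprocessing of the same cost, each coordinate of $\tilde My$ costs $Q/\alpha^2$.

(b) Put $R=\frac1{r+1}\sum_{i=0}^rP^i$ and $\Gamma=(r+1)9^{r+1}K^{2r}$. Every $X\succeq0$ satisfies

$$\big(p(B)Xp(B)\big)_{vv}\le\Gamma\sum_uX_{uu}R_{uv}.$$

*Proof:* See Appendix B.

### B. Shrinking Problem

In [1], central nodes are separated from the rest of the graph. We use the same principle to maintain a small set of nodes whose removal leaves few large eigenvalues. Updated nodes join this set, so it must be shrunk from time to time. When shrinking fails, we will have found many large eigenvalues that are too spread out to be destroyed quickly.

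Call $X\succeq0$ *$(t,\sigma)$-spread* if every set of at most $t$ diagonal entries sums to at most $\sigma\,\mathrm{tr}X$.

*Lemma 3 (Peeling):* Let $M$ be an explicit symmetric matrix of order at most $n$ with $\|M\|\le2$. Let $t\ge0$ be an integer, $b\ge1/2$ and $0<\sigma<1$. There is a number $D=(\ell/\sigma)^{O(1)}$ such that, in time $D$ times the sparse size of $M$, one can find either

1. a set $S$ with $|S|\le tD$ and $N_{M\setminus S}(4\eta)\le b$; or
2. a unit vector $y$ such that both $X=yy^T$ and some $X$ with $0\preceq X\preceq I$, $\mathrm{tr}X\ge b/8$, are $(t,\sigma)$-spread and satisfy $\langle X,M\rangle\ge2\eta\,\mathrm{tr}X$.

*Proof:* See Appendix C.

*Lemma 4 (Shrinking):* Let $\|A\|\le1$, with a $K$-guide. Let $b\ge1/2$, $\tau\ge\theta$, $|U|\le m$ and $N_{A\setminus U}(\tau)\le c$. In time $mQ$ one can find either

1. a set $W$ with $|W|<m/4$ and
$$N_{A\setminus W}(\tau+3\delta)\le(1+1/L)(c+\lfloor b\rfloor);$$
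2. or a *witness*, consisting of a set $W$ and a unit vector $y$ supported on $U\setminus W$. Here $z=p(A\setminus W)y$ has $\|z\|\ge\eta$, and every $A'$ with $\|A'\|\le1$ that is obtained from $A$ by at most $m/Q$ node updates satisfies
$$N_{A'}(\theta-3\epsilon)\ge\epsilon\eta^2b/8,\qquad z^TA'z\ge(\theta-2\epsilon)\|z\|^2.$$

*Proof:* See Appendix D.

Although $p$ has resolution only $\epsilon$, the threshold in the first outcome moves by just $3\delta=\epsilon/L$. This overcomes the second difficulty.

### C. Counting

Let $p_1$ and $p_2$ be step polynomials of accuracy $\xi$ that rise on $[\theta+\epsilon,\theta+2\epsilon]$ and $[\theta+3\epsilon,\theta+4\epsilon]$, respectively. Put $f_0=p_1(1-p_2)$. Let $f$ equal $f_0$ on $(\theta+\epsilon,\theta+4\epsilon)$ and vanish elsewhere, and put $F(x)=\int_{-\infty}^xf\big/\int f$. Then $\int f\ge\epsilon/2$ and

$$N_B(\theta+4\epsilon)\le\mathrm{tr}F(B)\le N_B(\theta+\epsilon).\tag{4}$$

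*Lemma 5 (Count Difference):* Let $B,B'$ be symmetric matrices of norm at most 1, each with a $K$-guide. Suppose that $B\setminus U=B'\setminus U$ and that each has at most $\rho$ eigenvalues above $\theta+\epsilon$, where $\rho\ge1$. Then $\mathrm{tr}F(B')-\mathrm{tr}F(B)$ can be estimated within $O(\xi\rho/\epsilon)$ in time $|U|Q$.

*Proof:* See Appendix E.

The error does not depend on $|U|$, which overcomes the third difficulty.

### D. Algorithm

A *tester* with parameters $(\theta,b)$ keeps at most one checkpoint at each level $i=0,\dots,L$. The checkpoint stores a set $W_i$ with $|W_i|<2^i$, a reference to the matrix $B_i=A\setminus W_i$ as it was at creation, and an estimate $\nu_i$ of $\mathrm{tr}F(B_i)$. It is *fresh* while fewer than $2^i$ updates have followed its creation. Level $L$ is permanently fresh, with $W_L=V$, $B_L=0$ and $\nu_L=0$. An update only records the name of its node.

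```
Algorithm 1: Query to a tester (θ, b)

if the last witness is still within its update allowance: return HIGH
i ← lowest level with a fresh checkpoint
while i > 0:
    U ← W_i ∪ {nodes updated since checkpoint i was created}
    apply Lemma 4 with m = 2^(i+1) and τ = θ + 3δ(L−i)
    if a witness is found: store it and return HIGH
    W_(i−1) ← the returned set;  B_(i−1) ← A \ W_(i−1)
    ν_(i−1) ← ν_i + estimate of tr F(B_(i−1)) − tr F(B_i)   // Lemma 5
    i ← i − 1
return ν_0
```

Running testers on a grid of thresholds and counts gives the main result.

*Theorem 1 (Guided Spectrum Tracking):* In the guided model, in amortized time $(2K)^{O(\epsilon^{-1}\log\ell)}$ per node update, one can provide at every query numbers satisfying

$$\lambda_{\lfloor(1+\gamma)j\rfloor}-\epsilon\le\tilde\lambda_j\le\lambda_j+\epsilon\quad\text{for all }j.$$

Each number is read in time $\ell^{O(1)}$. Applied to $-A$, this gives the same guarantee with indices counted from the bottom.

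*Theorem 2 (Graph Spectra):* Problem 1, and its counterpart from the bottom of the spectrum, can be solved in amortized time $(\log n)^{O(\epsilon^{-1}\log\ell)}$. Under the same updates, the normalized Laplacian spectrum can be tracked with the guarantee of Theorem 1 in amortized time $\ell^{O(1/\epsilon)}$.

*Proof:* See Appendix F for both theorems.

## V. Evolving IGS

### A. Access to Centrality

A witness describes an approximate eigenvector without listing it. This overcomes the first difficulty.

*Lemma 6 (Centrality Access):* Let $0<\alpha\le\epsilon$. In the guided model, in amortized time $Q\alpha^{-O(1)}$, every query can provide an implicit vector $x$ with $|\|x\|-1|\le\alpha$ and $x^TAx\ge(\lambda_1-O(\epsilon))\|x\|^2$. At that time or later, each of the following takes $Q\alpha^{-O(1)}$ time and oracle calls:

1. reading a coordinate $x_v$;
2. listing the nodes with $|x_v|\ge2\alpha$;
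3. estimating $\sum_v\phi(v)x_v^2$ within $3\alpha$, given an oracle for $\phi:V\to[0,1]$.

*Proof:* See Appendix G.

### B. Solution Framework and Analysis

The ideal cluster size in [1] is $1/(kx_v^2)$, where $x$ is the unit top eigenvector. At a very central node this is less than 1, and no clustering can achieve it. We therefore use the relaxation

$$g^*=\max\{g(y):0\le y_v\le1,\ \textstyle\sum_vy_v\le k\},\qquad g(y)=\sum_{u,v}A_{uv}\sqrt{y_uy_v}.\tag{5}$$

Taking $y_v=1/|\pi(v)|$ shows that $g^*\ge\mathrm{OPT}_k$.

We solve (5) by repeatedly requesting a centrality vector and reducing the weights of overused nodes. Reweighting a node is a single node update, whatever its degree. We then round the solution to clusters.

*Theorem 3 (Summarization Guarantee):* Fix $k$ with $C\epsilon^{-2}\log n\le k\le n$, where $C$ is a sufficiently large constant. After every update of Problem 1, one can produce an implicit summarization with at most $k$ clusters and expected total flow rate at least

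$$(12\sqrt2-16-\epsilon)\,\mathrm{OPT}_k\ge(0.97-\epsilon)\,\mathrm{OPT}_k.$$

The expectation is over a rounding step drawn afresh after the update. The amortized update time, and the time to report the cluster of a node, are $k^{O(\epsilon^{-1}\log(\epsilon^{-1}\log n))}$.

*Proof:* See Appendix H.

## VI. Algorithm Complexity

TABLE II. Update times for fixed $\epsilon$ and $\gamma=1/\mathrm{polylog}\,n$.

| Method | Updates | Output | Time |
|---|---|---|---|
| [6] | rank one | all eigenvalues, high precision | $n^2$ or more |
| [7] | entries | $\lambda_1$, relative error | $O(n^{1.407})$ |
| [8] | decreasing, oblivious | top eigenpair, relative error | polylog per nonzero |
| [11] | entries, oblivious | all eigenvalues, $\pm\epsilon\lVert A\rVert_F$ | polylog |
| Theorem 2 | links, adaptive | all eigenvalues, as in (3) | $(\log n)^{O(\log\log n)}$ |
| Theorem 2 | links, adaptive | normalized spectrum, as in Theorem 1 | polylog |
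| Theorem 3 | links, adaptive | summarization, $k\ge C\epsilon^{-2}\log n$ | $k^{O(\log\log n)}$ |

Our bounds are asymptotic and have large constants, and we report no experiments. Eigenvalues much smaller than $\epsilon\lambda_1$ in absolute value receive no relative accuracy. Theorem 3 does not cover $k=o(\log n)$ or a limit on the number of displayed flows, and it does not promise that consecutive summarizations look alike.

## VII. Conclusion

The approximate spectrum of an evolving graph can be maintained at a cost per update that is subpolynomial in the size of the graph. The same is true of a near-optimal summarization with polylogarithmically many clusters, at least $C\epsilon^{-2}\log n$. Both results rest on one dichotomy: either removing a few nodes leaves few large eigenvalues, which can then be counted from local differences, or many large eigenvalues survive the next batch of updates. It remains open whether the index slack can be removed and whether the dependence on $1/\epsilon$ can be made polynomial.

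## Appendix A: Proof of Lemma 1

Let $B$ be symmetric and entrywise nonnegative, with $\|B\|\le1$. Put $x=\sum_{i=0}^{L}(B/2)^i\mathbf 1$. The first omitted term has all entries at most 1, so $(B/2)x\le x$. Hence $P_{uv}=B_{uv}x_v/(2x_u)$ is a 2-guide of $B$. Ignoring isolated nodes, it costs polylogarithmic time per nonzero.

Treat a changed entry as a deletion followed by an insertion. Deletions set the corresponding guide entries to zero at once. Insertions wait for the next request. The surviving ones are then added to $h=O(\log n)$ groups of capacities $1,2,4,\dots$, which merge as in a binary counter.

When a group is formed, it is entrywise at most the current $A/\Lambda$. Its norm is therefore at most 1, and we compute its 2-guide as above. The average of the $h$ guides, with zero for an empty group, is a $2h$-guide of $A/\Lambda$. Each entry takes part in at most $h$ merges. Balanced search trees with subtree sums and path copying provide sampling and access to old versions. ∎

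## Appendix B: Proof of Lemma 2

A polynomial of degree $d$ bounded by 1 on $[-1,1]$ has Chebyshev coefficients of size at most 2. The absolute values of its monomial coefficients therefore sum to at most $3^{d+1}$.

(a) It suffices to approximate a product $H_1\cdots H_d$ of $d=O(r)$ matrices guided by $P$. For a walk $\omega=(v_0,\dots,v_d)$ from $u$ to $v$, let $\bar\omega$ be its reversal, $P(\omega)$ its probability, and $w(\omega)=\prod_i(H_i)_{v_{i-1}v_i}$. Both $|w(\omega)|$ and $|w(\bar\omega)|$ are at most $K^d\sqrt{P(\omega)P(\bar\omega)}$.

Conceptually, draw $s$ independent walks from every node. A walk that survives contributes

$$Z=\frac{w(\omega)e_ue_v^T+w(\bar\omega)e_ve_u^T}{s\,(P(\omega)+P(\bar\omega))}.$$

Pairing each walk with its reversal shows that the contributions have expected sum $H_1\cdots H_d$. Also $\|Z\|\le K^d/s$. Since $a^2b/(a+b)^2\le\min(a,b)$,

$$\sum\mathbb E\,ZZ^T\preceq\frac{2K^{2d}}s\sum_\omega\min\{P(\omega),P(\bar\omega)\}(e_ue_u^T+e_ve_v^T)\preceq\frac{4K^{2d}}sI.$$

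The same bound holds for $Z^TZ$.

The matrix Bernstein inequality [24] states that a sum of independent centered $n\times n$ matrices, each of norm at most $a$ and with both variance sums of norm at most $\nu$, exceeds $\alpha$ in norm with probability at most $2n\exp(-\alpha^2/(2\nu+2a\alpha/3))$. Thus $s=O(K^{2d}\alpha^{-2}\log n)$ suffices.

An entry $(u,v)$ depends only on the walks from $u$ and from $v$. We generate the walks from $U$ immediately and tabulate their contributions to $\tilde M_{UU}$ and $\tilde My$. The walks from any other node are generated and stored when its coordinate is first requested.

(b) By Cauchy–Schwarz,

$$(By)_v^2\le K^2\Big(\sum_uP_{vu}\Big)\Big(\sum_uy_u^2P_{uv}\Big)\le K^2\sum_uy_u^2P_{uv}.$$

Iterating gives $(B^iy)_v^2\le K^{2i}\sum_uy_u^2(P^i)_{uv}$. Cauchy–Schwarz over the monomials of $p$ proves the claim for $X=yy^T$, and linearity gives the general case. ∎

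## Appendix C: Proof of Lemma 3

Put $\beta=\eta^{-1}\ln(200n/\eta)$ and $\varphi(x)=1/(1+e^{-\beta(x-4\eta)})$. The function $\sqrt\varphi$ is analytic and bounded by 1 in the strip $|\mathrm{Im}\,x|\le1/\beta$, and it is at least $e^{-2\beta}$ on $[-2,2]$. Truncating its Chebyshev series gives a polynomial $\psi$ of degree $O(\beta^2)$ with $0.9\varphi\le\psi^2\le1.1\varphi$ on $[-2,2]$.

*Procedure.* Start with $S=\emptyset$. In each round, let $M'$ be the principal submatrix outside $S$, and put $X=\varphi(M')$. Multiply $\psi(M')$ by $q=O(\log n)$ independent random sign vectors, with $q\ge4$, to obtain $y^1,\dots,y^q$. Put $d_v=q^{-1}\sum_a(y_v^a)^2$ and $d=\sum_vd_v$. Such a random projection preserves the squared lengths of $n$ fixed vectors within a factor $1\pm0.1$ [25]. Hence $X_{vv}/2\le d_v\le2X_{vv}$.

Let $Z$ consist of the $t$ indices with largest $d_v$, or all indices if fewer remain. Take the first applicable action:

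1. If $d\le b/4$, return $S$.
2. If $\sum_{v\in Z}d_v\le\sigma d/q$, return the longest $y^a$, normalized.
3. Otherwise add $Z$ to $S$ and repeat.

*Correctness.* In case 1, $\mathrm{tr}X\le b/2$. Each eigenvalue above $4\eta$ contributes at least $1/2$ to this trace, so there are at most $b$ of them.

In case 2, $\mathrm{tr}X\ge d/2\ge b/8$. The longest vector $y$ has $\|y\|^2\ge d$ and $y_v^2\le qd_v$. Hence both $X$ and $yy^T$ are $(t,\sigma)$-spread. For $x\le3\eta$ we have $\varphi(x)\le\eta/(200n)$. Since $\mathrm{tr}X\ge1/16$ and $\|y\|^2\ge1/8$, each of the two matrices has at most a fraction $\eta/10$ of its trace on eigenvalues of $M'$ that are at most $3\eta$. Its inner product with $M$, divided by its trace, is therefore at least $3\eta(1-\eta/10)-2\eta/10\ge2\eta$.

*Number of rounds.* Put $H=\beta(M'-4\eta I)$ and $\Phi=\ln\det(I+e^H)$. Comparing eigenvalue by eigenvalue gives

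$$\mathrm{tr}X\le\Phi\le6\beta\,\mathrm{tr}X.$$

Let $\bar Z$ be the indices that remain after case 3. For unit $x$, Jensen's inequality gives $x^Te^Hx\ge e^{x^THx}$. By the min-max theorem, the eigenvalues of $(e^H)_{\bar Z\bar Z}$ dominate those of $\exp(H_{\bar Z\bar Z})$. Since $(I+e^H)^{-1}=I-X$, Jacobi's identity for complementary minors gives

$$\Phi_{\rm new}\le\ln\det(I+e^H)_{\bar Z\bar Z}=\Phi+\ln\det(I-X_{ZZ})\le\Phi-\mathrm{tr}X_{ZZ}.$$

In case 3, $\mathrm{tr}X_{ZZ}\ge\sigma\,\mathrm{tr}X/(4q)\ge\sigma\Phi/(24q\beta)$. Initially $\Phi\le6\beta n$, and every round that continues has $\Phi\ge1/16$. There are thus $O(q\beta\sigma^{-1}\log(\beta n))$ rounds, which bounds both $|S|$ and the time. ∎

## Appendix D: Proof of Lemma 4

Set

$$s=\delta^3/16,\qquad J=\lceil1/s\rceil+\lceil2L/s\rceil,\qquad\sigma=\frac{\epsilon^2\eta^2}{64\Gamma},\qquad t=\Big\lfloor\frac m{16JD}\Big\rfloor,$$

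where $D$ comes from Lemma 3.

*Procedure.* Draw $q=O(\log n)$ samples from row $u$ of $R$ for each $u\in U$. Initialize $W$ as the set of nodes hit at least $16q$ times. Then $|W|\le m/16$, and a Chernoff bound gives

$$\sum_{u\in U}R_{uv}\le32\quad\text{for all }v\notin W.\tag{6}$$

Now perform $J$ rounds. In each round put $B=A\setminus W$. Use Lemma 2 to approximate the principal submatrix of $p(B)$ on $U\setminus W$ within $\eta$, and apply Lemma 3 to the result. If it returns $S$, add $S$ to $W$. If it returns $y$, stop with the witness $(W,y)$.

The time is $mQ$, and $|W|\le m/8$ throughout.

*The witness case.* Let $X$ be either matrix from Lemma 3, padded with zeros, and put $Y=p(B)Xp(B)$. Then $0\preceq Y\preceq I$, and $Y$ vanishes on $W$. Since $\langle X,p(B)\rangle\ge\eta\,\mathrm{tr}X$, Cauchy–Schwarz gives $\mathrm{tr}Y\ge\eta^2\,\mathrm{tr}X$. At most $\xi^2\,\mathrm{tr}X$ of this trace lies on eigenvalues of $B$ below $\theta-\epsilon$. Therefore

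$$\langle Y,A\rangle=\langle Y,B\rangle\ge(\theta-\epsilon-2\xi^2/\eta^2)\,\mathrm{tr}Y\ge(\theta-\tfrac32\epsilon)\,\mathrm{tr}Y.$$

Suppose that $A'$ arises by updating a set $Z$ of at most $m/(512JD)$ nodes. The numbers $\sum_{v\in Z\setminus W}R_{uv}$, for $u\in U$, lie in $[0,1]$. By (6) they sum to at most $32|Z|\le t$. Since $X$ is spread, Lemma 2(b) gives

$$\mathrm{tr}Y_{ZZ}\le\Gamma\sigma\,\mathrm{tr}X\le(\epsilon/8)^2\,\mathrm{tr}Y.$$

We have $A\setminus Z=A'\setminus Z$. Apply (2) to both matrices and to a rank-one decomposition of $Y$. With Cauchy–Schwarz, this gives

$$|\langle Y,A'-A\rangle|\le4\sqrt{\mathrm{tr}Y_{ZZ}\,\mathrm{tr}Y}\le\tfrac\epsilon2\,\mathrm{tr}Y.$$

Hence $\langle Y,A'\rangle\ge(\theta-2\epsilon)\,\mathrm{tr}Y$. For $X=yy^T$, this and the trace bound are the claims about $z$. For the other $X$, use $0\preceq Y\preceq I$, $\|A'\|\le1$ and $\theta\ge3\epsilon$ to obtain

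$$N_{A'}(\theta-3\epsilon)\ge\langle Y,A'-(\theta-3\epsilon)I\rangle\ge\epsilon\,\mathrm{tr}Y\ge\epsilon\eta^2b/8.$$

*The shrinking case.* Put $c'=c+\lfloor b\rfloor$ and consider one round. Let $\Pi$ project onto the span $E$ of the eigenvectors of $B$ with eigenvalue above $\tau+\delta$. Vectors in $E$ vanish on $W$. We show that, apart from $c'$ dimensions, they have noticeable mass on $S$.

First, $z^T(A\setminus U)z\le\tau\|z\|^2$ on a subspace of $E$ of codimension at most $c$. Since $z^TAz\ge(\tau+\delta)\|z\|^2$ on $E$, inequality (2) gives $\|z_U\|^2\ge\delta^2\|z\|^2/4$ on this subspace.

Second, put $U'=U\setminus(W\cup S)$. By Lemma 3, $p(B)_{U'U'}$ has at most $\lfloor b\rfloor$ eigenvalues above $5\eta$. We have $\Pi\preceq2p(B)$, and $I_{U'}\Pi I_{U'}$ has the same nonzero eigenvalues as $\Pi I_{U'}\Pi$. Hence $\|z_{U'}\|^2\le10\eta\|z\|^2$ on a subspace of $E$ of codimension at most $\lfloor b\rfloor$.

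On the intersection of the two subspaces, $\|z_S\|^2\ge\delta^2\|z\|^2/8$. By the min-max theorem, there is a projector $\Pi'\preceq\Pi$ of rank at most $c'$ such that $\Pi I_S\Pi\succeq\frac{\delta^2}8(\Pi-\Pi')$. The triangle inequality gives $I_S\succeq\frac12\Pi I_S\Pi-(I-\Pi)$. Together these yield

$$B-\delta I_S\preceq B-s\Pi+\delta(I-\Pi)+s\Pi'.\tag{7}$$

Define $\Psi_B(\mu)=\sum_i\max(\lambda_i(B)-\mu,0)$. This function is monotone in $B$, and adding a positive semidefinite matrix raises it by at most that matrix's trace. On $E^\perp$, the right side of (7) has eigenvalues at most $\tau+2\delta$. Since $B\setminus S=(B-\delta I_S)\setminus S$, interlacing and (7) give

$$\Psi_{B\setminus S}(\mu)\le\Psi_B(\mu+s)+sc'\qquad(\mu\ge\tau+2\delta).\tag{8}$$

Fix $\mu=\tau+2\delta$. Iterating (8) over the first $\lceil1/s\rceil$ rounds gives $\Psi(\mu)\le2c'$, because no eigenvalue exceeds 1. In each later round, (8) lowers $\Psi(\mu)$ by at least $s(N_B(\mu+s)-c')$. The counts never increase, and $\Psi\ge0$. After $\lceil2L/s\rceil$ further rounds, the count above $\mu+s$ is therefore at most $c'+c'/L$. Finally, $\mu+s\le\tau+3\delta$. ∎

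## Appendix E: Proof of Lemma 5

Put $\Delta=B'-B$ and $B_s=B+s\Delta$ for $0\le s\le1$. The eigenpairs of $B_s$ can be chosen analytic in $s$, with $\lambda_i'=q_i^T\Delta q_i$ [26]. Each eigenvalue is then constant or piecewise monotone, and substitution gives

$$\mathrm{tr}F(B')-\mathrm{tr}F(B)=\frac1{\int f}\int_0^1\mathrm{tr}(f(B_s)\Delta)\,ds.\tag{9}$$

By hypothesis, $\Delta=I_U\Delta+\Delta I_U-I_U\Delta I_U$. Put $H=(2I-I_U)\Delta$, and let $\Theta_s$ be the symmetric part of $(f(B_s)H)_{UU}/8$. Then the integrand in (9) equals $8\,\mathrm{tr}\Theta_s$, and $\|\Theta_s\|\le1/2$. Weyl's inequality gives $N_{B_s}(\theta+\epsilon)\le2\rho$, so $\Theta_s$ has rank at most $4\rho$.

The average of the two guides is an $8K$-guide of both $B_s$ and $H$. Since $|f-f_0|\le\xi$ on $[-2,2]$, Lemma 2 gives a sparse symmetric $\tilde\Theta$ with $\|\tilde\Theta-\Theta_s\|\le\xi$.

We use the rank bound to remove the noise. Let $h(x)=x\chi(x^2)$, where $\chi$ is a step polynomial of accuracy $\xi/n$ that rises between $\xi^2$ and $4\xi^2$. Its degree is $\ell^{O(1)}$. We have $|h(x)|\le\xi/n$ for $|x|\le\xi$, and $|h(x)-x|\le2\xi$ on $[-1,1]$.

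Match the sorted eigenvalues of $\tilde\Theta$ and $\Theta_s$. Matched eigenvalues differ by at most $\xi$. The zero eigenvalues of $\Theta_s$ contribute total error at most $\xi$, and each of the others contributes at most $3\xi$. Thus

$$|\mathrm{tr}\,h(\tilde\Theta)-\mathrm{tr}\Theta_s|\le13\xi\rho,\qquad\|h(\tilde\Theta)\|_F^2\le5\rho.$$

For a random sign vector $x$, the quantity $x^Th(\tilde\Theta)x$ has mean $\mathrm{tr}\,h(\tilde\Theta)$ and variance at most $2\|h(\tilde\Theta)\|_F^2$ [27]. It is computed by $\ell^{O(1)}$ sparse multiplications. A median of means of $O(\xi^{-2}\log n)$ samples therefore estimates $\mathrm{tr}\Theta_s$ within $O(\xi\rho)$.

Finally, $|\mathrm{tr}\Theta_s|\le2\rho$. By Hoeffding's inequality, averaging over $O(\xi^{-2}\log n)$ uniform values of $s$ estimates the integral in (9) within $O(\xi\rho)$. Dividing by $\int f\ge\epsilon/2$ completes the proof. ∎

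## Appendix F: Proof of Theorems 1 and 2

*Correctness of a tester.* Put $c_L=0$ and $c_{i-1}=(1+1/L)(c_i+\lfloor b\rfloor)$, so that $c_i\le3L\lfloor b\rfloor$. Every checkpoint satisfies

$$N_{B_i}(\theta+3\delta(L-i))\le c_i.\tag{10}$$

This is clear at level $L$. In Algorithm 1 we have $A\setminus U=B_i\setminus U$ and $|U|<2^{i+1}$. Interlacing gives the hypothesis of Lemma 4, and its first outcome gives (10) and the size bound at level $i-1$.

All thresholds in (10) are at most $\theta+\epsilon$. Lemma 5 therefore applies with $\rho=3Lb$ and the set $U\cup W_{i-1}$. Each $\nu_i$ is a sum of at most $L$ estimates, and a fresh checkpoint at level 0 has $B_0=A$.

For a power of two $j^*$, choose $b=8j^*/(\epsilon\eta^2)$. The total error is $O(L^2\xi b/\epsilon)$, which is at most $\gamma j^*/8$ when $C_0$ is large. Each answer of the tester is thus one of the following:

- HIGH, in which case $N_A(\theta-3\epsilon)\ge j^*$;
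- a number $\nu_0$ with $|\nu_0-\mathrm{tr}F(A)|\le\gamma j^*/8$.

Every call uses fresh randomness, and a witness is valid for all continuations within its allowance. Adaptive updates are therefore covered.

*Time.* Creating a checkpoint at level $i$ costs $2^iQ$. After its first creation, this happens only when the previous one is at least $2^i$ updates old. A call that returns a witness costs $mQ$, and no further call occurs until more than $m/Q$ updates have passed. The first checkpoints and the last witness cost $nQ$ altogether. The total is $(n+T)Q$.

*Theorem 1.* Replace $A$ by $(A+2I)/3$. Its spectrum lies in $[1/3,1]$, and $(P+I)/2$ is a $2K$-guide. Run a tester for every $\theta\in\{3\epsilon,4\epsilon,\dots\}\cap[0,1]$ and every power of two $j^*<2n$.

Given $j$, choose $j\le j^*<2j$. Accept $\theta$ if its tester returns HIGH or a number $\nu_0>j-1+\gamma j^*/8$. By (4), acceptance implies $\lambda_j>\theta-3\epsilon$. Rejection implies $N_A(\theta+4\epsilon)<(1+\gamma)j-1$, and hence $\lambda_{\lfloor(1+\gamma)j\rfloor}\le\theta+4\epsilon$.

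Report the largest accepted threshold, or 0 if there is none. Both required inequalities hold with error at most $7\epsilon$. Undo the shift and rescale $\epsilon$.

*Theorem 2.* Keep an instance of Lemma 1 and Theorem 1 for $A/\Lambda$, for each of the $O(\log n)$ relevant powers of two $\Lambda$. Every instance records every update. The case $A=0$ is trivial.

Otherwise, begin at a scale that exceeds every possible $\|A\|$. If the estimate of $\lambda_1$ at scale $\Lambda$ is at most $3\Lambda/8$, then $\|A\|=\lambda_1\le\Lambda/2$, and we may query that smaller scale. The process stops with $\Lambda/4<\lambda_1\le\Lambda$. At this scale Theorem 1 gives (3), after rescaling $\epsilon$, and it also applies to $-A/\Lambda$.

For the normalized Laplacian, let $d_u=\sum_vA_{uv}$. The matrix with entries $A_{uv}/\sqrt{d_ud_v}$, taken as zero at isolated nodes, has norm at most 1. It has the 1-guide $P_{uv}=A_{uv}/d_u$, and a link update amounts to two node updates. Apply Theorem 1 with $K=1$ to this matrix and its negative, and subtract from 1. ∎

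## Appendix G: Proof of Lemma 6

Use the shift and the threshold grid of Appendix F, with $b=1/2$ and without the estimates $\nu_i$. By (10), a tester that reaches level 0 certifies $\lambda_1\le\theta+\epsilon$. Since $\lambda_1\ge1/3$ after the shift, some tester returns HIGH. The largest such threshold has $\lambda_1\le\theta+2\epsilon$. Its witness gives $z=p(B)y$, where $B$ is the stored matrix, with $\|z\|\ge\eta$ and Rayleigh quotient at least $\lambda_1-4\epsilon$.

When a witness is created, apply Lemma 2(a) with accuracy $\alpha\eta^2/10$ to $p(B)$ and to $p(B)^2$. The first gives $\tilde M$. The second gives an estimate $\nu=(1\pm\alpha/10)\|z\|$. Put $x=\tilde My/\nu$. Then $\|x-z/\|z\|\|\le\alpha$, which proves the norm and Rayleigh bounds. Lemma 2 also provides operation 1. The event that $\tilde M$ is accurate does not depend on the order in which its walks are revealed.

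For operation 2, choose $u$ with probability $y_u^2$ and sample from row $u$ of $R$. If $|x_v|\ge2\alpha$, then $|z_v|\ge\alpha\eta$. By Lemma 2(b), each trial hits $v$ with probability at least $\alpha^2\eta^2/\Gamma$. Repeat $Q/\alpha^2$ times and test the nodes found.

For operation 3, put $x'_v=\phi(v)x_v$. The desired sum is within $\alpha$ of $x'^Tz/\nu$, so it suffices to estimate each $x'^TB^iy$ for $i\le r$. Choose $u$ with probability $y_u^2$, and take an $i$-step walk $\omega$ ending at some $v$. In the notation of Appendix B, output $w(\omega)x'_v/(P(\omega)y_u)$, or zero if the walk dies. This estimator is unbiased, and its second moment is at most

$$K^{2i}\sum_\omega P(\bar\omega)\,{x'_v}^2\le K^{2i}\|x'\|^2.$$

A median of means of $Q/\alpha^2$ samples gives the required accuracy. ∎

## Appendix H: Proof of Theorem 3

Assume $A\ne0$. The function $g$ in (5) is homogeneous of degree one, and it is superadditive by Cauchy–Schwarz.

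*Fractional solution.* Put $\beta=\epsilon^{-1}\ln(n+1)$ and $h=\epsilon/\beta$. Keep counters $s_0$ and $s_v$ for $v\in V$, initially zero and stored sparsely. Define

$$\Omega=e^{\beta s_0}+\sum_ve^{\beta s_v},\qquad c_v=e^{\beta s_v}+\frac{e^{\beta s_0}+\epsilon\Omega}k.$$

Let $c_*$ be the value of this formula when $s_v=0$. Let $D$ be diagonal with $D_{vv}^2=c_*/c_v$, and put $A'=DAD$. Then $\epsilon/(2k)\le D_{vv}^2\le1$, and $D_{vv}=1$ unless $s_v>0$.

Repeat the following steps until $\Omega\ge e^\beta$:

1. Obtain $x$ for $A'$ from Lemma 6, with $\alpha=(\epsilon/k)^{C_1}$ for a large constant $C_1$. Define $y_v=hD_{vv}^2x_v^2$.
2. Using operation 3, add to $s_0$ a number between $(1-\epsilon)\|y\|_1/k$ and $\|y\|_1/k$.
3. Add $y_v$ to $s_v$ for every node listed by operation 2.

Since $h\epsilon/(3k)\le\|y\|_1\le2h$, there are $O(k^2/(h\epsilon))=k^{O(1)}$ iterations. They make $k^{O(1)}$ node updates to $A'$, including the final reset to $D=I$.

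To apply Lemma 6, let $\Lambda<4\lambda_1(A)$ be the scale found in Appendix F. Run the same descent through scales for $A'$, starting at $\Lambda$. Entrywise, $\frac{\epsilon}{2k}A\le A'\le A$. Every scale $\Lambda'$ that is queried therefore has $\Lambda/\Lambda'=O(k/\epsilon)$, and the guide of $A/\Lambda$ is a $k^{O(1)}$-guide of $A'/\Lambda'$. With $\gamma=1/2$, this gives the stated time bound and

$$x^TA'x\ge(1-O(\epsilon))\lambda_1(A')\|x\|^2.$$

Let $y^*$ attain (5). Then $c^Ty^*\le(1+\epsilon)\Omega$, so $g^*\le(1+\epsilon)\lambda_1(A')\Omega/c_*$. Since $h\|x\|^2=c^Ty/c_*$, each iteration has

$$g(y)\ge h\,x^TA'x\ge(1-O(\epsilon))\,g^*\,\frac{c^Ty}\Omega.$$

Each exponent grows by at most $2\epsilon$, so $\ln\Omega$ grows by at most $(1+2\epsilon)\beta\,c^Ty/\Omega$. Its total growth is at least $(1-\epsilon)\beta$. By superadditivity, the sum $Y$ of all the vectors $y$ satisfies $g(Y)\ge(1-O(\epsilon))g^*$.

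At termination every counter is at most $1+2h$. In any iteration, an unlisted node has $y_v\le\epsilon\|y\|_1/k$. Hence $\|Y\|_1\le(1+O(\epsilon))k$ and $Y_v\le s_v+\epsilon\|Y\|_1/k$.

Put $\kappa=12\sqrt2-16$. Scaling $Y$ down gives

$$Y_v\le1,\qquad\|Y\|_1\le\kappa(1-\epsilon)k,\qquad g(Y)\ge(\kappa-O(\epsilon))g^*.$$

Every node with $Y_v>\epsilon$ has been listed, and any $Y_v$ can be computed by operation 1.

*Rounding.* There are three kinds of nodes.

If $Y_v>\epsilon$, put $a=\lfloor1/Y_v\rfloor$. Independently choose $n_v\in\{a,a+1\}$ with $\mathbb E\,n_v^{-1/2}=\sqrt{Y_v}$. A random variable with positive values $u,w$ and mean $\mu$ has second moment

$$(u+w)\mu-uw\le\frac{(u+w)^2}{4uw}\,\mu^2.$$

Here the two values have ratio at most $\sqrt2$, and $4\sqrt2/(1+\sqrt2)^2=\kappa$. Thus $\mathbb E\,n_v^{-1}\le Y_v/\kappa$. Pack nodes with equal $n_v$ into clusters of size at most $n_v$. This uses at most $\sum_vn_v^{-1}+\epsilon^{-1}+1$ clusters.

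Divide the nodes with $1/n<Y_v\le\epsilon$ into $O(\epsilon^{-1}\log n)$ bands, within which $Y_v$ varies by a factor of at most $1+\epsilon$. Operation 3 estimates the total $Y$-mass $\mu$ of each band within $1/2$. Give the band between $\mu$ and $\mu+2$ clusters. Each of its nodes chooses one uniformly when first queried, and the choice is stored. Then

$$\mathbb E|\pi(v)|\le1+(1+\epsilon)/Y_v\le(1+2\epsilon)/Y_v.$$

Put all nodes with $Y_v\le1/n$ in one cluster. Its size is at most $n\le1/Y_v$.

By a Chernoff bound and $k\ge C\epsilon^{-2}\log n$, the number of clusters is with high probability at most

$$\|Y\|_1/\kappa+\epsilon k/2+O(\epsilon^{-1}\log n)\le k.$$

If this bound fails, output a single cluster. The effect on the expectation is negligible, because every clustering has flow at most $n\lambda_1$, while $\mathrm{OPT}_k\ge\lambda_1/n$.

The function $(a,b)\mapsto(ab)^{-1/2}$ is jointly convex. Apply Jensen's inequality conditionally on the $n_v$, and then use their independence, or Jensen's inequality again when $u=v$. This gives

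$$\mathbb E\,(|\pi(u)|\,|\pi(v)|)^{-1/2}\ge\frac{\sqrt{Y_uY_v}}{1+2\epsilon}.$$

By (1), the expected flow is at least $g(Y)/(1+2\epsilon)\ge(\kappa-O(\epsilon))\,\mathrm{OPT}_k$. Rescaling $\epsilon$ completes the proof. ∎
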